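# Computing the Weighted Kendall Distance beyond Monotone Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Kendall distance is the least cost of turning one ranking into another by adjacent swaps, when the price of a swap depends on its position. Published polynomial-time algorithms compute it exactly for monotone weights and a few special patterns, and otherwise within a factor of two. We extend these results in two directions. First, we give a closed formula for all single-peaked weights, which takes $O(n\log n)$ operations to evaluate. Second, we give a deterministic polynomial-time additive approximation scheme for *arbitrary* nonnegative weights. It computes the normalized distance to any fixed accuracy on every input. For every weight vector, it is also a $(1+\varepsilon)$-approximation on all but a $32/n$ fraction of pairs of rankings. Our study is motivated by the analysis of adjacent mistakes with which McDermott et al. compared AUROC and AUPRC.

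## 1 Introduction

In search, voting and model evaluation, some parts of a ranking matter more than others. Farnoud, Milenkovic and Touri [2] and Can [3] studied axioms for distances that respect this, and arrived at the same distance. Swapping the items in positions $\ell$ and $\ell+1$ costs $w_\ell\ge0$, and $d_w(\sigma,\tau)$ is the least total cost of turning $\sigma$ into $\tau$.

This is a shortest-path problem on $n!$ rankings. A greedy rule solves it when $w$ is monotone. Weights need not be monotone, however: attention may center on an admission cutoff, or on both ends of a list. For general weights, the best published guarantee we know is the factor of two in [2]. This leaves the following question.

**Question 1.** *For non-monotone weights, can $d_w$ be computed efficiently, either exactly or to any prescribed accuracy?*

Our motivation is the comparison of AUROC and AUPRC by McDermott et al. [1]. They express both metrics as averages over samples, weighted according to how many samples score higher. They also observe that correcting an adjacent mistake changes the confusion counts at just one threshold. These ideas have analogues for full rankings, where we prove three results.

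**1) The cost of correcting a ranking is a sum of one lattice-path cost per item** (Theorem 1).

**2) For single-peaked weights, all these costs can be minimized at once, which gives a closed formula** (Theorem 2).

**3) For arbitrary weights, the normalized distance can be computed to any fixed accuracy in polynomial time** (Theorem 3). The error is additive. It gives a ratio of $1+\varepsilon$ for almost all pairs, although not for every pair.

## 2 Theoretical Analyses

A ranking $\sigma$ maps $n$ items bijectively to positions $1,\dots,n$, with position 1 at the top. A swap at *level* $\ell$ exchanges positions $\ell$ and $\ell+1$. Weights are nonnegative rationals. Appendix A contains the remaining notation.

### 2.1 The cost of a repair splits over items

**Definition 2.1.** Given a target $\tau$, a *mistake* is an adjacent pair that $\tau$ orders the other way. A *repair* is a sequence of swaps from $\sigma$ to $\tau$ in which every swap corrects a mistake.

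Some repair is always optimal (Lemma 1). Write $y\prec x$ if $y$ is above $x$ in both $\sigma$ and $\tau$, and put
$$m_x=1+|\{y:y\prec x\}|,\qquad u_x=\sigma(x)-m_x,\qquad v_x=\tau(x)-m_x,\qquad M_x=m_x+u_x+v_x.$$

**Theorem 1.** *In every repair, item $x$ moves up $u_x$ times and down $v_x$ times. Let $\lambda_{x,j}$ be the number of upward moves it has left at its $(j+1)$-st downward move. Then $u_x\ge\lambda_{x,0}\ge\lambda_{x,1}\ge\dots\ge0$, and the repair costs*
$$\sum_x\ \sum_{j=0}^{v_x-1}w_{m_x+j+\lambda_{x,j}}.$$

The proof, in Appendix B, charges each swap to the item that descends. The sequences $\lambda_x$ of different items constrain one another, so in general the terms cannot be minimized separately.

### 2.2 Single-peaked weights admit a closed formula

Let $W(p)=\sum_{\ell<p}w_\ell$. An item that makes all its upward moves first is charged $A_x$, and one that makes them last is charged $B_x$, where
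$$A_x=W(\tau(x))-W(m_x),\qquad B_x=W(M_x)-W(\sigma(x)).$$

**Theorem 2.** *If $w_1\le\dots\le w_k\ge\dots\ge w_{n-1}$ for some $k$, then*
$$d_w(\sigma,\tau)=\sum_x\min\{A_x,B_x\}.$$
*The distance can be computed with $O(n\log n)$ arithmetic operations, and an optimal repair with $O(n^2)$.*

Appendix C proves this in two parts. No item gains by alternating between upward and downward moves, and the strategies that different items prefer are compatible.

### 2.3 Arbitrary weights admit an additive approximation scheme

Let $D=\max_x|\sigma(x)-\tau(x)|$ and
$$V=\sum_\ell w_\ell\min\{\ell,\,n-\ell,\,D\}.$$
Lemma 1 gives $d_w(\sigma,\tau)\le2V$.

**Theorem 3.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm takes arbitrary $w,\sigma,\tau$ and returns a repair of cost at most $d_w(\sigma,\tau)+\varepsilon V$.*

**Corollary 4.** *Let $w\ne0$, and let $\Delta_w$ be the distance from a ranking to its reversal. For fixed $\varepsilon>0$, one can compute in polynomial time*

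1. *the normalized distance $d_w(\sigma,\tau)/\Delta_w$ within $\pm\varepsilon$, for all $\sigma,\tau$;*
2. *a repair of cost at most $(1+\varepsilon)d_w(\sigma,\tau)$, for every $\sigma$ and all but a $32/n$ fraction of the rankings $\tau$.*

The proofs are in Appendices D and E. We group the items into a constant number of classes and record the class counts above each threshold. These counts generalize the true and false positive counts of [1], and a swap again changes them at only one threshold. A dynamic program can therefore solve intervals of thresholds separately, remembering their boundary counts approximately.

The obstacle is that approximate solutions need not fit together. They may require a negative number of items of some class in the positions between them. We remove this obstacle in the analysis by relabeling a small fraction of the items at random. Every moderately long interval then contains every class throughout a near-optimal repair, and this reserve absorbs the errors.

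## 3 A Worked Example

Let $\sigma$ list the items as $1,2,3,4,5$ and let $\tau$ list them as $5,2,3,4,1$. Take $w=(1,4,4,1)$.

| Item $x$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $A_x$ | 10 | 1 | 4 | 4 | 0 |
| $B_x$ | 10 | 4 | 4 | 1 | 0 |

Using the same strategy for all items costs 19, while Theorem 2 gives 16. For a direct check, note that a repair uses the level where items 1 and 5 meet once, and every other level twice. The optimum is therefore $20-4=16$.

For $w=(4,1,1,4)$ the optimum is still 16, but the formula would give 13. Thus the formula can fail with a single valley.

## 4 When Should One Use Each Result?

**For emphasis on one region, use Theorem 2.** It covers weights that favor the top, the bottom, or a neighborhood of one cutoff.

**For a fast lower bound, split the weights.** If $w$ is a sum of nonnegative single-peaked vectors, their exact distances sum to at most $d_w$, by Lemma 1(c).

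**For emphasis on several regions, Theorem 3 applies.** It makes no assumption about the shape of the weights or their ratios.

## 5 Literature Review

The closest work is [2]. It treats monotone weights and the case of two equal nonzero weights exactly. For general weights it gives exact algorithms that are not polynomial, and a 2-approximation based on a weighted Diaconis–Graham inequality [4]. Can [3] also solves the monotone case. The position-weighted distance of Kumar and Vassilvitskii [5] is a different quantity, defined by an explicit sum.

Several of our tools are classical. Lemma 2 uses the normalized matching property of a product of two chains [6], and Lemma 3 is a total positivity argument [7]. We prove both directly. Our count vectors are height functions for the rhombic tilings associated with reduced words [8]. Recursive dissection with boundary precision of order $1/\log n$ follows Arora [9], and choosing inexpensive cuts by averaging follows Hochbaum and Maass [10]. We compare boundary histories by the discrete Fréchet distance [11].

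## 6 Limitations and Future Works

We do not improve the worst-case multiplicative factor of two, because $d_w(\sigma,\tau)$ can be much smaller than $V$. Whether every input admits a polynomial-time $(1+\varepsilon)$-approximation remains open. The exponent in the running time of Theorem 3 is $2^{O(\varepsilon^{-2})}$, so that algorithm is not practical as it stands. We consider neither ties nor the aggregation of many rankings.

## 7 Conclusion

Counting adjacent mistakes item by item determines the weighted Kendall distance for all single-peaked weights. Counting them threshold by threshold determines its normalized value, to any fixed accuracy, for all weights.

## A Notation and Standard Facts

Write $|w|=\sum_\ell w_\ell$ and $\mu_\ell=\min\{\ell,n-\ell\}$, and set $w_0=w_n=0$. Let $\sigma[\ell]$ be the set of the top $\ell$ items. Put $N_\ell(\sigma,\tau)=|\sigma[\ell]\setminus\tau[\ell]|$, which is at most $\min\{\mu_\ell,D\}$. The distance $d_w$ is symmetric and satisfies the triangle inequality. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

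The next lemma collects standard facts; see [2].

**Lemma 1.**

(a) *Any swap sequence from $\sigma$ to $\tau$ can be reduced to a repair in polynomial time by deleting swaps.*

(b) *We have $d_w\ge\sum_\ell w_\ell N_\ell$. A repair with at most $2N_\ell$ swaps at each level $\ell$ can be found in polynomial time.*

(c) *If $w\ge w'+w''$, then $d_w\ge d_{w'}+d_{w''}$.*

*Proof.* (a) If a pair is swapped twice, delete both swaps. The two items exchange roles in between, and the outcome is unchanged. Once no pair is swapped twice, every swap corrects a mistake.

(b) Only a swap at level $\ell$ changes the top $\ell$ set, and it replaces one member. This gives the lower bound.

For the construction, take the misplaced item $x$ with largest $\tau(x)$. Then $\sigma(x)<\tau(x)$, so some $y$ has $\tau(y)\le\sigma(x)<\sigma(y)$. All positions after $\tau(x)$ are correct, so $\sigma(y)\le\tau(x)$. Exchange $x$ and $y$, using each level between them at most twice. This lowers $N_\ell$ by one on each of those levels. Repeat until $\tau$ is reached, then apply (a).

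(c) Evaluate a $w$-optimal sequence under $w'$ and $w''$. ∎

## B Proof of Theorem 1

A repair swaps exactly the pairs on which $\sigma$ and $\tau$ disagree, once each. Exactly $u_x$ items are above $x$ only in $\sigma$, and exactly $v_x$ are above it only in $\tau$. This gives the numbers of moves.

Before its $(j+1)$-st descent, $x$ is in position
$$\sigma(x)-(u_x-\lambda_{x,j})+j=m_x+j+\lambda_{x,j},$$
which is the level of that swap. Each swap has exactly one descending item, and the formula follows. ∎

## C Proof of Theorem 2

Put $\delta_\ell=w_{\ell+1}-w_\ell$. It is nonnegative for $\ell<k$ and nonpositive for $\ell\ge k$.

Associate with $x$ the rectangle of cells $(i,j)$ with $0\le i<u_x$ and $0\le j<v_x$. Let $T_x(\ell)$ count its cells on the diagonal $m_x+i+j=\ell$. Then
$$T_x(\ell)=\min\{\ell-m_x+1,\ u_x,\ v_x,\ M_x-1-\ell\}\qquad(m_x\le\ell\le M_x-2),$$
and $T_x$ vanishes elsewhere. Telescoping gives $B_x-A_x=\sum_\ell\delta_\ell T_x(\ell)$.

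**Lemma 2.** *In every repair, the term of $x$ in Theorem 1 is at least $\min\{A_x,B_x\}$.*

*Proof.* The set $Y=\{(i,j):i<\lambda_{x,j}\}$ is closed under decreasing either coordinate. For each nonempty diagonal $\ell$, let $\varphi(\ell)$ be the fraction of its cells that lie in $Y$. The term of $x$ equals
$$A_x+\sum_\ell\delta_\ell T_x(\ell)\varphi(\ell).$$

We claim that $\varphi$ is nonincreasing. Two consecutive diagonals, of sizes $T$ and $T'$, form a zigzag path. If $Y$ has $y>0$ cells on the second, it contains all their neighbors on the first. There are at least $\min\{y,T\}$ such neighbors if $T'=T+1$, at least $y$ if $T'=T$, and at least $y+1$ if $T'=T-1$. In each case they form at least a $y/T'$ fraction of the first diagonal.

Hence some $\theta\in[0,1]$ satisfies $\varphi(\ell)\ge\theta$ for $\ell<k$ and $\varphi(\ell)\le\theta$ for $\ell\ge k$. By the signs of $\delta_\ell$, the term is at least $A_x+\theta(B_x-A_x)$. ∎

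**Lemma 3.** *If $x\prec y$ and $B_x<A_x$, then $B_y\le A_y$.*

*Proof.* We first show that
$$T_x(\ell')T_y(\ell)\le T_x(\ell)T_y(\ell')\qquad(\ell<\ell').\tag{1}$$
Let $a_x$ and $b_x$ be the smaller and larger of $\sigma(x),\tau(x)$. Note that $M_x=n-|\{z:x\prec z\}|$. Thus each of $m,a,b,M$ is larger for $y$ than for $x$.

If the left side of (1) is positive, both functions are therefore positive throughout $[\ell,\ell']$. For $\ell\le t<\ell'$,
$$\frac{T_x(t+1)}{T_x(t)}=\begin{cases}1+1/(t+1-m_x),&t+1<a_x,\\ 1,&a_x\le t+1<b_x,\\ 1-1/(M_x-1-t),&b_x\le t+1,\end{cases}$$
and the same formula holds for $y$. Item $y$ falls in the same case as $x$ or an earlier one, and either way its ratio is at least as large. Multiplying over $t$ proves (1).

Write $B_x-A_x=P_x-Q_x$, where
$$P_x=\sum_{\ell<k}\delta_\ell T_x(\ell),\qquad Q_x=\sum_{\ell\ge k}|\delta_\ell|T_x(\ell).$$
By (1), $Q_xP_y\le P_xQ_y$. Since $Q_x>P_x\ge0$, this rules out $P_y>Q_y$. ∎

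*Proof of Theorem 2.* Lemmas 1(a) and 2 give the lower bound.

Let $U$ consist of the items $y$ for which no $x\preceq y$ has $B_x<A_x$. Then $A_y\le B_y$ on $U$, and Lemma 3 gives $B_y\le A_y$ outside $U$. Also, $U$ is closed under $\prec$-predecessors. Proceed in three phases.

1. Raise the items of $U$ to the top, preserving the order within $U$ and within its complement.
2. Sort $U$ by repeatedly sinking its $\tau$-last unsorted item. Sort the complement by repeatedly raising its $\tau$-first unsorted item.
3. Lower the items of $U$ to their positions in $\tau$.

No pair within one part is swapped twice. A pair $x\in U$, $y\notin U$ could be swapped twice only if $y\prec x$, which is impossible. So this is a repair.

Items in $U$ make all their upward moves first, and the other items make them last. The cost is therefore $\sum_x\min\{A_x,B_x\}$. The construction takes $O(n^2)$ operations. The formula needs only the prefix sums $W$ and the counts $m_x$, which merge sort computes in $O(n\log n)$ time. ∎

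## D Proof of Theorem 3

We first obtain error $\varepsilon n|w|$, and then sharpen the error term twice.

### D.1 The dynamic program

**Proposition 5.** *For fixed $\varepsilon>0$, a repair of cost at most $d_w+\varepsilon n|w|$ can be found in polynomial time.*

*Proof.* It suffices to obtain error $O(\varepsilon n|w|)$. Assume that $1/\varepsilon\ge100$ is an integer. Assume also that $n$ is large in terms of $\varepsilon$, since otherwise exhaustive search applies. Set
$$r=\varepsilon^{-2},\qquad \alpha=\frac{\varepsilon}{2r},\qquad \beta=\frac{\varepsilon}{r},\qquad g_0=\left\lceil\frac{24\ln n}{\alpha}\right\rceil,\qquad \eta=\frac{\alpha\beta}{8\ln n}.$$

**Step 1: a reference repair.** Divide the positions into $1/\varepsilon$ consecutive blocks of size at most $2\varepsilon n$. Give $x$ the color $\chi(x)\in\{1,\dots,r\}$ that is the lexicographic index of the pair ($\sigma$-block, $\tau$-block).

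Sort each block of $\sigma$ and of $\tau$ by color, breaking ties by a fixed order on the items. Call the results $\sigma'$ and $\tau'$. By Lemma 1(b), each change costs at most $4\varepsilon n|w|$. For the analysis, fix an optimal repair from $\sigma'$ to $\tau'$ and call it the *reference*. It costs at most $d_w(\sigma,\tau)+8\varepsilon n|w|$.

The ranking $\sigma'$ is sorted by color, and $\tau'$ agrees with it within each color. Hence each reference swap at level $\ell$ increases the sum $\Phi_\ell$ of the top $\ell$ colors by an amount between 1 and $r$. We have $0\le\Phi_\ell\le rn$, and $0\le\Phi_\ell-\Phi_a\le rL$ for $a\le\ell\le a+L$. This gives two properties.

**(R1)** Every level carries at most $rn$ swaps.

**(R2)** During a period with at most $L$ swaps at level $a$, each level in $[a,a+L]$ carries at most $2rL$ swaps.

**Step 2: a reserve of every color.** Independently with probability $\varepsilon$, give each item a uniformly random new color. By Chernoff's bound, a fixed set of $g\ge g_0$ items has fewer than $\alpha g$ items of a given color with probability at most $e^{-\alpha g/4}\le n^{-6}$.

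There are at most $rn^4$ choices of a reference ranking, an interval of positions and a color. With probability at least $2/3$, at most $3\varepsilon n$ items change color. So some coloring $\tilde\chi$ differs from $\chi$ on at most $3\varepsilon n$ items and has the following property. Here $H_t(\ell)\in\mathbb Z^r$ is the vector of $\tilde\chi$-counts among the top $\ell$ items at reference time $t$.

**(R3)** If $q-p\ge g_0$, every coordinate of $H_t(q)-H_t(p)$ is at least $\alpha(q-p)$.

The algorithm does not know $\tilde\chi$. It tries all of the at most $(n+1)^r$ possible total count vectors $z$. We analyze the trial with $z=H_0(n)$.

**Step 3: a tree of intervals.** The root is the interval of levels $[0,n]$. A node $I=[a,b]$ of length $L=b-a$ is a leaf if $L\le g_0/\beta$. Otherwise put
$$g=g_0+\lceil\beta L/\ln n\rceil\le3\beta L.$$
The middle third of $I$ contains at least $L/(10g)$ disjoint integer intervals $[p,q]$ with $q-p=g$. Choose one of least weight $\omega=\sum_{\ell=p}^q w_\ell$, and call it the *gap* of $I$. The children are $[a,p]$ and $[q,b]$. Their lengths lie in $[L/3,2L/3]$.

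A level belongs to at most $3\ln n$ internal nodes, whose lengths decrease geometrically. The ratios $g/L\le\beta/\ln n+2g_0/L$ of these nodes sum to at most $9\beta$. Therefore
$$\sum_{\text{gaps}}\omega\le90\beta|w|.\tag{2}$$

Call a level *retained* if it lies in a leaf. Put $\tilde w_\ell=4\omega$ at the two ends of each gap, and $\tilde w_\ell=w_\ell$ at the other retained levels. Then $|\tilde w|\le2|w|$. Write $\tilde w(I)$ for the total over the retained levels in $I$.

A *profile* on $I$ assigns to each retained level $\ell\in I$ a vector $h(\ell)\in\mathbb Z_{\ge0}^r$ with coordinate sum $\ell$. We require $h$ to be coordinatewise nondecreasing, with $h(n)=z$ if $n\in I$.

A *path* is a sequence of profiles. A step $h\to h'$ is *elementary* if it changes just one level $\ell$, and $\|h(\ell)-h'(\ell)\|_1=2$. Such a step costs $\tilde w_\ell$. Any other step costs $\sum_\ell\tilde w_\ell\|h(\ell)-h'(\ell)\|_1$.

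The reference induces a path on the root whose nontrivial steps are elementary. By (R1) and (2), this path costs at most $d_w(\sigma,\tau)+O(\varepsilon n|w|)$.

**Step 4: paths on the root can be implemented by swaps.** Consider two color words with the same totals and with prefix counts $h,h'$. Match the occurrences of each color in order. Then $2N_\ell=\|h(\ell)-h'(\ell)\|_1$, so Lemma 1(b) transforms one word into the other at cost at most
$$\sum_\ell w_\ell\|h(\ell)-h'(\ell)\|_1.\tag{3}$$

Turn a root profile into a word by filling each gap $[p,q]$ with the colors $h(q)-h(p)$ in sorted order. Replacing one element of a multiset changes its $j$ smallest elements by at most one replacement. So if a step changes $h(p)$ and $h(q)$ by $e_p$ and $e_q$ in $\ell_1$ norm, it changes each prefix count in the gap by at most $2e_p+e_q$.

An elementary step away from the gap ends is a single swap. Implement every other step by (3). The choice $\tilde w_p=\tilde w_q=4\omega$ ensures that the swaps cost no more than the step.

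**Step 5: outlines and sketches.** The *outline* of a path on $[a,b]$ consists of its first profile, its last profile, and its two sequences of values at $a$ and at $b$.

Two sequences are *$e$-close* if, after repeating entries, they have equal length and differ by at most $e$ in every coordinate of every entry. Two outlines are $e$-close if their corresponding sequences are $e$-close and their corresponding profiles differ by at most $e$ in every coordinate. For sequences this is the discrete Fréchet distance [11]. It satisfies the triangle inequality and can be tested by reachability in the grid of index pairs.

Call a period of reference time *short* for $I$ if it contains at most $L$ swaps at each of $a$ and $b$. We construct a polynomial-size family of quadruples, called *sketches*, such that the reference outline over any short period is $\eta L$-close to one of them.

Each of the four components comes from a sequence of at most $L+1$ vectors in $\{0,\dots,n\}^r$ whose coordinates change by at most 1 per step. For profiles, use all levels of $I$. For boundary sequences, delete consecutive repetitions.

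Let $s=\max\{1,\lfloor\eta L/2\rfloor\}$. Sample every $s$-th vector, round its coordinates down to multiples of $s$, and hold that value until the next sample. The error is at most $2(s-1)\le\eta L$. There are at most $4/\eta+1$ samples, and each has at most $3^r$ possible successors. As $1/\eta=O_\varepsilon(\log n)$, all possible results can be listed in polynomial time.

**Step 6: the algorithm.** We compute a list of paths for each node, from the leaves upward.

At a leaf, $L=O_\varepsilon(\log n)$, and there are at most $(n+1)^r r^L$ profiles. Up to repetitions, there are also polynomially many outlines with at most $L$ elementary changes at each boundary. For each such outline, store a cheapest path of elementary steps that has it, if one exists. This is a shortest-path computation whose states consist of a profile and an index into each boundary sequence.

At an internal node with gap $[p,q]$, a *join* of two child paths is an interleaving of their steps that maintains $h(p)\le h(q)$. Grid reachability finds a join whenever one exists. Its cost is the sum of the two costs.

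Form a *candidate* by choosing a sequence of at most $25r$ pairs from the children's lists, joining each pair, and concatenating the results. Call the steps between consecutive joins *links*. For each sketch, store a cheapest candidate whose outline is $5\eta L$-close to it, if there is one.

The lists and the sets of candidates have polynomial size. Path lengths grow by a factor of at most $50r$ per generation, so they also remain polynomial.

**Step 7: the error.** Divide reference time into *windows* for each node. The root has one window. At an internal node, cut each window after every $\lfloor L/3\rfloor$-th swap made at the levels $a,p,q,b$, counted together. The resulting periods are the windows of both children.

Every window is then short for its node. By (R2), a window is cut into at most $25r$ parts. By (R1), at most $16rn/L$ cuts are made at the node in total.

Charge $8r\eta L\,\tilde w(I)$ for each cut made at $I$. We prove the following by induction.

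> For each window of $I$, the list of $I$ contains a path whose outline is $6\eta L$-close to the reference outline. Its cost is at most the reference cost on $I$ in that window, plus the charges made in that window at $I$ and its descendants.

This holds at leaves with no error. At an internal node, take the two paths that the induction supplies for each part of the window. Their outlines are $4\eta L$-close to the reference.

These two paths can be joined. Closeness at $p$ matches each reference time $t$ with an interval of indices of the left path, and closeness at $q$ does the same for the right path. For successive $t$, advance the left path through its interval and then the right path through its interval. The two current indices are always matched to times at most one apart. By (R3), each coordinate of $h(q)-h(p)$ is at least
$$\alpha g-8\eta L-1\ge\alpha g_0-1\ge0.$$

Concatenating the joins gives a candidate that is $4\eta L$-close to the reference. Both ends of a link are within $4\eta L$ of the same reference profile, so the charge for the cut pays for the link. The candidate is $5\eta L$-close to a sketch of the reference. The path stored for that sketch costs no more, and is $6\eta L$-close to the reference. This completes the induction.

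The total charge is at most
$$\sum_{I\text{ internal}}128r^2\eta n\,\tilde w(I)\le768r^2\eta n|w|\ln n=48\varepsilon^2n|w|.$$
Thus the root list contains a path $G$ of cost at most $d_w(\sigma,\tau)+O(\varepsilon n|w|)$. At each retained level, its first and last profiles are within $6r\eta n\le\varepsilon n$ of those of the reference, in $\ell_1$ norm.

**Step 8: returning to the items.** Choose a coloring $\hat\chi$ with totals $z$ that differs from $\chi$ on as few items as possible. It differs from $\chi$ on at most $3\varepsilon n$ items, and hence from $\tilde\chi$ on at most $6\varepsilon n$.

Move from $\sigma$ to $\sigma'$. Using the colors $\hat\chi$, pass to the first word of $G$, implement $G$, and pass to the word of $\tau'$. In each of the two passages, prefix counts differ in $\ell_1$ norm by at most $13\varepsilon n$ at retained levels and by at most $2n$ inside gaps. By (2) and (3), the passages cost $O(\varepsilon n|w|)$.

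The resulting ranking $\pi$ has the same $\hat\chi$-word as $\tau'$. Since $\chi$ determines the $\tau$-block, all but $6\varepsilon n$ items lie in their $\tau$-blocks. So $N_\ell(\pi,\tau)\le8\varepsilon n$, and Lemma 1(b) finishes at cost $O(\varepsilon n|w|)$.

This procedure gives a valid swap sequence for every $z$ and every path in the root list. Return the cheapest, reduced to a repair. ∎

### D.2 Refining the error near the ends

**Proposition 6.** *Proposition 5 holds with error $\varepsilon\sum_\ell\mu_\ell w_\ell$.*

We correct the ranking from both ends inward. Let $q$ be a positive even integer with $6q\le n$, and call the first and last $q$ positions *outer*.

Let $E$ be the set of items that are outer in $\sigma$ or in $\tau$, so $|E|\le4q$. Choose $X\supseteq E$ with $|X|=6q$. Choose a ranking $\rho$ that agrees with $\tau$ on the outer positions and with $\sigma$ on the items outside $X$.

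The items of $X$ occupy the same positions $p_1<\dots<p_{6q}$ in $\sigma$ and $\rho$. Put $w'_j=w_{p_j}$ if $p_{j+1}=p_j+1$, and $w'_j=2(W(p_{j+1})-W(p_j))$ otherwise. A swap at level $j$ of the list $X$ can be simulated in the full ranking at cost at most $w'_j$.

**Lemma 4.** *With $t_q=\sum_{\mu_\ell>q/2}w_\ell$,*
$$d_{w'}(\sigma|_X,\rho|_X)+d_w(\rho,\tau)\le d_w(\sigma,\tau)+96q\,t_q.$$

*Proof.* Let $w^{\rm out}$ and $w^{\rm in}$ equal $w$ on the levels with $\mu_\ell<q$ and $\mu_\ell>q$, respectively, and zero elsewhere.

Imitate on $X$ an optimal sequence for $d_{w^{\rm out}}(\sigma,\tau)$. In each outer position, keep the same item if it belongs to $E$, and otherwise keep a substitute from $X\setminus E$. There are at least $2q$ substitutes, which is enough. Copy all swaps between two outer positions. When a new item enters an outer position, supply it or a substitute using only the levels $q,\dots,5q$. At the end, use those levels to reach $\rho|_X$.

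By Lemma 1(a), we obtain a repair on $X$ with at most $18q^2$ swaps. Its cost outside the levels $q,\dots,5q$ is at most $d_{w^{\rm out}}(\sigma,\tau)$. For some integer $k\in(q/2,q]$, the levels $k$ and $6q-k$ together carry at most $36q$ of its swaps.

Imitate this repair in turn, keeping only its first and last $k$ positions exact. Copy the swaps within those positions. For each swap at level $k$ or $6q-k$, fetch the entering item directly. The levels $k,\dots,6q-k$ have total $w'$-weight at most $2t_q$, so all fetching costs at most $72qt_q$. Sorting the middle at the end costs at most $12qt_q$, by Lemma 1(b). Hence
$$d_{w'}(\sigma|_X,\rho|_X)\le d_{w^{\rm out}}(\sigma,\tau)+84qt_q.$$

No repair from $\rho$ to $\tau$ uses a level with $\mu_\ell\le q$. Since $N_\ell(\sigma,\rho)\le6q$,
$$d_w(\rho,\tau)=d_{w^{\rm in}}(\rho,\tau)\le d_{w^{\rm in}}(\sigma,\tau)+12qt_q.$$
Add the two bounds and apply Lemma 1(c). ∎

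*Proof of Proposition 6.* Write $S=\sum_\ell\mu_\ell w_\ell$ and $K=\lceil1/\varepsilon\rceil$. Summing over $q=2,4,8,\dots$ gives $\sum_q qt_q\le4S$. We can therefore choose $j\in\{1,\dots,K\}$ such that the numbers $q_i=2^{j+iK}$ satisfy
$$\sum_{i\ge0}q_it_{q_i}\le4S/K.$$

For $i=0,1,\dots$, as long as $6q_i\le n$, apply the construction above to the current ranking with $q=q_i$. Solve the instance on $X$ and move to $\rho$. At the first $i$ with $6q_i>n$, solve the remaining instance on all items. By Lemma 4, the optimal costs of these instances sum to at most $d_w(\sigma,\tau)+384S/K$.

At stage $i$, no repair uses a level with $\mu_\ell<q_{i-1}$. For $i=0$ this is vacuous, because $q_{-1}=2^{j-K}\le1$. Set those weights to zero and apply Proposition 5 with accuracy $\varepsilon2^{-K}$. The instance has at most $6q_i$ items, so its error is at most
$$12\varepsilon\,q_{i-1}\sum_{\mu_\ell\ge q_{i-1}}w_\ell.$$
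These errors sum to at most $24\varepsilon S$. Rescale $\varepsilon$ and apply Lemma 1(a). ∎

### D.3 Refining the error for small displacements

*Proof of Theorem 3.* Assume $D\ge1$ and put $K=\lceil1/\varepsilon\rceil$. For a shift $j\in\{0,\dots,K-1\}$, cut at the levels $p\equiv2Dj\pmod{2DK}$.

We have $\sigma[p-D]\subseteq\tau[p]\subseteq\sigma[p+D]$, with indices truncated to $[0,n]$. Rearranging the disjoint position intervals $(p-D,p+D]$ therefore gives a ranking $\pi$ with $\pi[p]=\tau[p]$ at every cut.

The number $N_\ell(\sigma,\pi)$ is at most $\min\{\mu_\ell,D\}$, and it vanishes unless $|\ell-p|<D$ for some cut $p$. Each level meets this condition for at most one shift. For the best shift, Lemma 1(b) thus reaches $\pi$ at cost at most $2V/K$. It follows that $d_w(\pi,\tau)\le d_w(\sigma,\tau)+2V/K$.

No repair from $\pi$ to $\tau$ uses a cut level. That instance therefore splits into independent blocks of at most $2DK$ items. The distance from level $\ell$ to the nearer end of its block is at most $K\min\{\mu_\ell,D\}$.

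Apply Proposition 6 to each block with accuracy $\varepsilon/K$. The total cost is at most $d_w(\sigma,\tau)+5\varepsilon V$. Rescale $\varepsilon$ and apply Lemma 1(a). ∎

## E Proof of Corollary 4

Let $S=\sum_\ell\mu_\ell w_\ell\ge V$. A reversal has $N_\ell=\mu_\ell$, so Lemma 1(b) gives $\Delta_w\ge S$ and $d_w(\sigma,\tau)\le2\Delta_w$. Theorem 3 estimates both distances from above within $\varepsilon\Delta_w$. The quotient of the estimates is then within $2\varepsilon$ of the normalized distance. Rescaling $\varepsilon$ proves part 1.

For uniformly random $\tau$, the variable $\mu_\ell-N_\ell$ is hypergeometric. Its mean is $\mu_\ell^2/n\le\mu_\ell/2$, and its variance is at most $\mu_\ell^2/n$. Chebyshev's inequality gives
$$\Pr[N_\ell<\mu_\ell/4]\le16/n.$$
By Markov's inequality, with probability at least $1-32/n$ the levels with $N_\ell<\mu_\ell/4$ contribute at most half of $S$. In that case $d_w(\sigma,\tau)\ge S/8\ge V/8$. Theorem 3 with accuracy $\varepsilon/8$ proves part 2. ∎
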